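# The Limits of Learning KD-Trees: Algorithms Below Logarithmic Dimension and Conditional Hardness Above It

Claude

*Autonomous unpublished manuscript*

## Abstract

If some KD-tree answers our sample queries quickly, can we find one that does nearly as well? We study this question for exact Euclidean nearest neighbor search on $n$ points in $\mathbb R^D$, charging a tree for the leaves it must inspect to certify its answer. Assuming the randomized exponential time hypothesis, no polynomial-time learner comes within a factor $n^{1-\epsilon}$ of the best KD-tree when $D=\omega(\log n)$, even if it may output any hierarchy of bounding boxes. For such hierarchies the threshold is sharp: when $D=o(\log n)$, a factor $n^{o(1)}$ is achievable in polynomial time. When $D=o(\log n/\log\log n)$, we achieve it with a KD-tree. We also show, unconditionally, that the greedy rule used by Cayton and Dasgupta can lose a factor $n^{1-O(1/D)}$ in fixed dimension.

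## 1 Introduction

Cayton and Dasgupta [1] proposed treating the construction of a nearest neighbor (NN) data structure as a learning problem. The learner is given a database $X$ of $n$ points in $\mathbb R^D$ and a sample of queries, and it looks for a structure that is cheap on the sample. They prove generalization bounds, and for KD-trees they minimize the empirical cost with a greedy splitting rule.

Their work leaves the computational half of the problem open:

> How close to the best KD-tree can an efficient learner get?

Scanning the whole database is always within a factor $n$ of optimal. Our main result is that, once the dimension is superlogarithmic, little more can be guaranteed. Under the randomized exponential time hypothesis (ETH), no polynomial-time algorithm can tell instances that have a KD-tree of cost $n^\epsilon$ from instances on which every KD-tree costs $n^{1-\epsilon}$ (Theorem 7). The latter instances are equally expensive for every hierarchy of bounding boxes, such as an R-tree.

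Below logarithmic dimension, learning is tractable. The table shows the ratio to the best KD-tree that polynomial time allows, for the exact-search cost defined in section 3.

| dimension | output | ratio |
| --- | --- | --- |
| $o(\log n/\log\log n)$ | KD-tree | $n^{o(1)}$ (Theorem 1) |
| $o(\log n)$ | box hierarchy | $n^{o(1)}$ (Theorem 2) |
| $\omega(\log n)$ | either | $n^{1-\epsilon}$ is impossible under randomized ETH (Corollary 8) |

The greedy rule is far from these guarantees. In fixed dimension it can produce a tree of cost $n^{1-O(1/D)}$ when one distance computation per query would suffice (Theorem 4).

## 2 Related work

The optimization problem is due to Maneewongvatana and Mount [2]. They asked for a subdivision minimizing the number of overlaps between leaves and the NN balls of training queries. They left this unsolved and introduced the greedy rule later used in [1]. We know of no earlier inapproximability result for the problem. Yang et al. [3] analyze a similar greedy rule under a submodularity assumption. Their guarantee concerns the number of records skipped, which does not control the ratio of records examined.

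The closest recent work is by Khanna, Padaki and Waingarten [4]. They prove that finding a single balanced halfspace cut of low error is NP-hard. They also obtain $o(nD)$ query time, assuming a perfect halfspace tree and Gaussian-like marginals. In our setting the best single cut is easy to find, and the lower bound concerns the cost of the entire tree.

Fotakis, Kalavas and Psarros [5] learn partition trees for range searching whose visiting number is within $O(\log n)$ of optimal. That measure does not charge for deciding whether a query stabs a node. Our lower bound shows how different the problem is when pruning must be done with boxes. Conditional lower bounds for NN search itself also begin at dimension $\omega(\log n)$ [6], but they do not address instances on which a good tree exists.

Our algorithms borrow the idea of optimizing over a restricted family of splits from dyadic decision trees [7], and a binomial count from the analysis of range trees [8]. The hardness proof starts from the parameterized PCP theorem of Guruswami et al. [9] and uses the list-decoding argument familiar from set cover [10]. List-recoverable codes appear in a different set cover reduction of Lin and Zheng [11]. Representing subcubes by NN queries goes back at least to Indyk [12].

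## 3 Learning framework

Let $X\subset\mathbb R^D$ consist of $n\ge2$ distinct points, and let $Q$ be a list of $m$ queries. A *box* is a product of intervals, and $\operatorname{box}(P)$ is the smallest box containing $P$. We write $\log$ for $\log_2$.

A KD-tree has root cell $\mathbb R^D$, and each internal node divides its cell by a test $x_i\le\theta$ or $x_i<\theta$. Let $r(q)$ be the Euclidean distance from $q$ to $X$. An exact search must enter every cell that meets a *search region* $Z(q)$, which depends on the pruning test:

- **Cube test.** If the search compares $r(q)$ with the distance to each split, as in [1], then $Z(q)=q+[-r(q),r(q)]^D$.
- **Ball test.** If it uses the distance to the cell, as in [2], then $Z(q)$ is the closed ball of radius $r(q)$ about $q$.

All results except Theorem 4 hold for both tests. Our lower bounds count only cells that meet the interior of $Z(q)$, so they do not depend on boundary ties.

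Let $w(B)$ be the fraction of queries whose region meets $B$. The cost of a KD-tree is

$$\operatorname{cost}(T)\equiv\sum_{\text{leaf cells }\ell} w(\ell)\,\max(1,|X\cap\ell|),$$

and $\mathrm{OPT}\in[1,n]$ is its minimum. For a tree with no empty leaves, this is the average number of distance computations when pruning with the true NN distance, or $n$ times the empirical size rate of [1]. Priority search attains it up to ties, and depth-first search does at least this much work. Empty leaves are charged because otherwise every point could be isolated for free.

A tree is *refined* if every leaf holds at most one point. Its cost is then the overlap objective of [2], divided by $m$. Any tree can be refined without increasing its cost, by dividing each leaf with $j\ge2$ points into $j$ nonempty leaves.

We also allow a second kind of output. A *box hierarchy* is a rooted tree whose leaves are the points of $X$. A node $v$ with points $P_v$ below it stores $\operatorname{box}(P_v)$, and these boxes may overlap. The search tests all children of every node whose box meets $Z(q)$, so the cost is

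$$1+\sum_{v\text{ internal}}(\text{number of children of }v)\cdot w(\operatorname{box}(P_v)).$$

## 4 Learning algorithms

Both algorithms fix a small family of boxes using $X$ alone, and use the queries only to choose among them. Throughout this section, $T^*$ is an optimal refined KD-tree.

### 4.1 KD-trees

Fix an integer $b\ge2$, and suppose $P\subseteq X$ is not constant in coordinate $i$. Sort $P$ by that coordinate and mark the values at ranks $\lceil j|P|/b\rceil$ for $j=1,\dots,b$. Make one group for each marked value and one for each nonempty gap that the marked values leave.

This *quantile split* has between $2$ and $2b$ groups, which occupy disjoint intervals of coordinate $i$. Each group either has at most $|P|/b$ points or is constant in coordinate $i$. A *quantile tree* applies such splits until only singletons remain. Its depth is therefore at most

$$\eta\equiv\lceil\log_b n\rceil+D.$$

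**Learning method**

We find the quantile tree that minimizes $W\equiv\sum_{P\text{ internal}}w(\operatorname{box}(P))$.

> **procedure** LEARN($P$)
> **if** $|P|=1$, **return** $0$.
> **for** each coordinate $i$ in which $P$ is not constant, let $W_i$ be the sum of LEARN($P'$) over the groups $P'$ of the quantile split on $i$.
> **return** $w(\operatorname{box}(P))+\min_i W_i$.

To turn the result into a KD-tree, first cut the root cell down to $\operatorname{box}(X)$ with $2D$ splits. At each internal $P$, separate the groups, and cut each group's cell down to its bounding box with at most $2D$ further splits. The KD-tree has $O(Dn)$ nodes and cost at most $2D+2b(2D+1)W$.

**Theorem 1.** *In $O(\eta D^{\eta+1}n(m+\log n))$ arithmetic operations, this method finds a KD-tree of cost at most*

$$O(D\eta)\,(2b)^{2D+1}\binom{\eta+2D}{2D}\cdot\mathrm{OPT}.$$

*In particular, it achieves ratio $n^{o(1)}$ in time $mn^{1+o(1)}$ if $D=o(\log n/\log\log n)$, and in time $mn^{O(\log\log n)}$ if $D=o(\log n)$.*

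*Proof.* The sets reached by a given sequence of coordinates are disjoint, and there are at most $(\eta+1)D^\eta$ sequences. This gives the running time.

For the cost, it suffices to exhibit one good quantile tree. Given $P$ with $|P|\ge2$, let $v$ be the deepest node of $T^*$ whose cell contains $P$. The split at $v$ separates $P$. Use its coordinate $i$ for the quantile split of $P$.

Fix a leaf $\ell$ of $T^*$. It is defined by at most $2D$ one-sided constraints. Call a constraint *active* at $P$ if some point of $P$ violates it. The active set can only shrink along a path of the quantile tree.

Suppose $P$ is internal and $\operatorname{box}(P)$ meets $\ell$. Then $\ell$ lies below $v$, and so on one side of its split. Hence some constraint of $\ell$ in coordinate $i$ is active at $P$. If a group's box meets $\ell$ and this constraint is still active, the group's interval in coordinate $i$ straddles the constraint. At most one group can do this.

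Now consider a path from the root along which every box meets $\ell$. The active set shrinks at no more than $2D$ steps, and at every other step the child is uniquely determined. So the number of boxes at any one depth that meet $\ell$ is at most

$$\sum_{j\le2D}\binom{\eta}{j}(2b)^j\le(2b)^{2D}\binom{\eta+2D}{2D}.$$

Since $w(B)\le\sum_{\ell\text{ meets }B}w(\ell)$ for every box $B$, we obtain $W\le\eta(2b)^{2D}\binom{\eta+2D}{2D}\mathrm{OPT}$. This proves the cost bound.

For the first special case, let $\psi=\sqrt{\log n/(D\log\log n)}\to\infty$ and $b=\lceil(\log n)^\psi\rceil$. Both the ratio and $D^\eta$ are then $n^{O(1/\psi)}$. For the second, take $b=2$. $\square$

In both cases the output has depth $n^{o(1)}$, so the guarantees survive if it is also charged for the internal nodes visited.

### 4.2 Box hierarchies

Allowing boxes to overlap gives polynomial time for all $D=o(\log n)$.

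We use the canonical sets of a range tree. Order $X$ in each coordinate, breaking ties by index. A *rank box* is the set of points whose rank in each coordinate lies in a prescribed interval. Starting from $P_0=X$, let $P_i$ be any node of the balanced binary tree on $P_{i-1}$ in the $i$th order. The possible sets $P_D$ are *canonical*. They are rank boxes, and $X$ is one of them.

The depths of the $D$ chosen nodes sum to at most $\lceil\log n\rceil$. Canonical sets with the same depth vector are disjoint, and an interval in a binary tree is a union of at most two nodes per depth. Put

$$\tau\equiv2^D\binom{\lceil\log n\rceil+D}{D}.$$

It follows that there are at most $n\tau$ canonical sets, and that every rank box is a union of at most $\tau$ of them.

**Learning method**

Fix an integer $K\ge2$. For each canonical set $P$, in order of size, we build a hierarchy and a number $A(P)$.

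- If $|P|\le K$, attach all its points to one root and put $A(P)=|P|\,w(\operatorname{box}(P))$.
- Otherwise, cover $P$ by canonical subsets $P'$ of size at most $|P|/K$, where $P'$ has price $A(P')+w(\operatorname{box}(P))$. Use greedy weighted set cover, which is within a factor $1+\ln n$ of optimal [13]. Attach the chosen hierarchies to a new root, and let $A(P)$ be the total price.

Deleting repeated points only shrinks boxes and degrees. The final hierarchy therefore costs at most $1+A(X)$.

**Theorem 2.** *Let $\Lambda=14D\tau(1+\ln n)$. For any integer $j\ge1$, this method with $K=\lceil n^{1/j}\rceil$ finds a box hierarchy of cost at most $1+K\Lambda^{j-1}\mathrm{OPT}$, in time polynomial in $n,m,\tau$. In particular, it achieves ratio $n^{o(1)}$ in polynomial time if $D=o(\log n)$.*

*Proof.* Let $V(P)$ be the sum of $w(\ell)$ over the leaves of $T^*$ that meet $\operatorname{box}(P)$. Then $w(\operatorname{box}(P))\le V(P)\le\mathrm{OPT}$. We show by induction on $i$ that $A(P)\le K\Lambda^{i-1}V(P)$ whenever $|P|\le K^i$. This is immediate if $|P|\le K$.

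Otherwise put $s=|P|/K>1$. Call a node of $T^*$ *heavy* if it holds more than $s$ points of $P$, and *light* otherwise. There are fewer than $K$ heavy nodes with no heavy child. Make each of their children a *region*.

The heavy nodes with exactly one heavy child form at most $2K$ maximal chains. Along each chain, greedily group consecutive light children into regions holding at most $s$ points of $P$. Two successive groups in a chain hold more than $s$ points together, so there are at most $2K+2K$ groups in all.

We now have at most $6K$ disjoint regions covering $P$. Each is a union of leaves, and is either a cell or a difference of two nested cells. Each is therefore a union of at most $2D$ boxes. Decomposing the intersection of $P$ with each of these boxes gives an admissible cover by at most $12KD\tau$ canonical sets $P'$.

A leaf can meet $\operatorname{box}(P')$ only if it meets $\operatorname{box}(P)$ and belongs to the region that produced $P'$. Thus $\sum V(P')\le2D\tau V(P)$, and

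$$A(P)\le(1+\ln n)\left(2D\tau K\Lambda^{i-2}+12KD\tau\right)V(P)\le K\Lambda^{i-1}V(P).$$

If $D=o(\log n)$ then $\Lambda=n^{o(1)}$, and we take $j=\lceil\sqrt{\log n/\log\Lambda}\rceil$. $\square$

## 5 Generalization theory

Suppose $Q$ is drawn iid from a distribution $\mathcal D$. Define $w_{\mathcal D}$, $W_{\mathcal D}$, $\operatorname{cost}_{\mathcal D}$ and $\mathrm{OPT}_{\mathcal D}$ using probabilities in place of sample frequencies. A relative-error argument, as in [5], carries Theorem 1 over to future queries.

**Theorem 3.** *Let $G=(\eta+1)D^\eta n$ and $m\ge8n\ln(2G/\delta)$. With probability at least $1-\delta$, the tree learned in section 4.1 satisfies the cost bound of Theorem 1 with $\operatorname{cost}_{\mathcal D}$ and $\mathrm{OPT}_{\mathcal D}$.*

*Proof.* The procedure examines at most $G$ boxes, all determined by $X$. By Chernoff and union bounds, with probability at least $1-\delta$ they all satisfy $w_{\mathcal D}\le2w+1/n$ and $w\le2w_{\mathcal D}+1/n$. A quantile tree has fewer than $n$ internal nodes, so the learned one has $W_{\mathcal D}\le4\min W_{\mathcal D}+3$. The comparison with $T^*$ in Theorem 1 applies unchanged to $w_{\mathcal D}$, and $\mathrm{OPT}_{\mathcal D}\ge1$. $\square$

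When $D=o(\log n/\log\log n)$, this requires only $O(n\log(n/\delta))$ sample queries.

## 6 Lower bounds

The instances in this section have a common form. The true neighbors are a few *anchors*. Most of the database consists of *decoys*, which the search has to rule out.

### 6.1 The greedy rule

At each cell, the rule of [1, 2] considers the points $X'$ in the cell and the queries $Q'$ that reach it. As in [2], a query reaches every cell that its search region meets. The rule minimizes

$$|Q_l||X_l|+|Q_r||X_r|+|Q_{tc}||X'|,$$

where $X_l,X_r$ are the points on the two sides, and $Q_l,Q_r,Q_{tc}$ are the queries that reach only the left side, only the right side, or both. Equivalently, it maximizes the *gain*: the number of pairs $(q,x)\in Q'\times X'$ for which $Z(q)$ misses the child containing $x$.

**Theorem 4.** *Use the cube test. For all integers $d,t\ge2$, there is an instance with $n=t^d+12d$ and $D=14d+1$ on which $\mathrm{OPT}=1$, but every greedy tree has cost at least $t^{d-2}/(24d)$. This holds for any tie-breaking and stopping rules, whether or not splits with an empty side are permitted.*

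*Proof.* Name the unit vectors $e_0$, then $e_i,e_i'$ for $i\in[d]$, then $f_{ic}$ for $(i,c)\in[d]\times[12]$. Call the last $12d$ coordinates *labels*. Put $r=2t$. The instance has

- decoys $\sum_i y_i(e_i-e_i')$, for $y\in[t]^d$;
- anchors $z_{ic}=re_i+re_i'+3rf_{ic}$;
- $12dt$ queries $q_{ica}=z_{ic}+(a-\frac14)e_i-(a+\frac14)e_i'+h_ae_0$, for $a\in[t]$.

Choose $h_a\in(0,r)$ so that $\|q_{ica}-z_{ic}\|=r$. Every other database point differs from $q_{ica}$ by $3r$ in coordinate $f_{ic}$, so $r(q_{ica})=r$.

Splitting off the anchors one at a time, at value $3r/2$ in their label coordinates, gives a tree of cost $1$. We show that the greedy rule delays these splits.

Consider a cell with $N\ge1$ decoys and no label split above it. Its decoys form a subgrid $I_1\times\dots\times I_d$. Let $A_i$ be the set of $a$ for which $q_{ica}$ reaches the cell; it does not depend on $c$. We have $A_i\supseteq I_i$. Indeed, take a decoy of the cell with $y_i=a$ and change its $f_{ic}$ coordinate to $3r$. The resulting point lies in the cell and in the interior of $Z(q_{ica})$.

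*Label splits.* Suppose $N>24dt$, and consider a split on $f_{ic}$. A query with another label can be separated only from $z_{ic}$. The gain is therefore at most

$$|A_i|(N+12d)+12dt<(|A_i|+1)N.\tag{1}$$

*Grid splits.* Let $\theta$ be a half-integer. Splitting $e_j$ at $\theta$ separates the queries $q_{jca}$ with $a>\theta$ from the decoys with $y_j<\theta$. Splitting $e_j'$ at $-\theta$ separates those with $a<\theta$ from the decoys with $y_j>\theta$. Whenever $|A_j|\ge2$, one such split has gain at least $2|A_j|N$:

- If $|I_j|\ge2$, choose $\theta$ with at least a third of $I_j$ on each side. One of the two splits gains at least $12\cdot\frac{|A_j|}{2}\cdot\frac N3$.
- If $I_j=\{y\}$, one of the choices $\theta=y\pm\frac12$ gains at least $12\cdot\frac{|A_j|-1}{2}\cdot N$.

Take $j=i$ if $|A_i|\ge2$, and otherwise take any $j$ with $|I_j|\ge2$. In either case the grid split strictly beats (1).

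The grid split remains available if empty sides are forbidden. When $|I_j|\ge2$, it has decoys on both sides. Otherwise $j=i$, and the label split is permitted only if $z_{ic}$ is in the cell. In that event the grid split separates $z_{ic}$ from the decoys.

*Cost.* Stop each path of the greedy tree at the first node that is a leaf or holds at most $24dt$ decoys. No label split occurs above these nodes. If such a node holds $N\ge1$ decoys, then every $A_i$ is nonempty, so at least a $1/t$ fraction of the queries reach it. Its subtree contributes at least $1/t$ to the cost, and at least $N/t$ if it is a leaf. In either case it contributes at least $N/(24dt^2)$. Summing over these nodes proves the theorem. $\square$

For fixed $d$ the greedy ratio is $\Omega(n^{1-2/d})$, whereas Theorem 1 gives $n^{o(1)}$. With $t=2$, the ratio is $\Omega(n/\log n)$ in dimension $O(\log n)$.

### 6.2 Hitting sets with a small ground set

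Randomized ETH states that, for some $\delta_0>0$, no bounded-error algorithm decides 3SAT on $\nu$ variables in time $O(2^{\delta_0\nu})$. By sparsification [14] and standard reductions, we may assume that each variable occurs in at most four clauses.

A *2-CSP* is a list of constraints, each on two distinct variables taking values in an alphabet $\Sigma$. We use the following known result.

**Theorem 5** ([9, Theorem 1.3], with [15])**.** *For all $\gamma,\delta>0$, there is a deterministic $O(2^{\delta\nu})$-time reduction from these formulas to 2-CSPs with $O(1)$ constraints and $|\Sigma|=O(2^{\delta\nu})$. The constants depend on $\gamma,\delta$. Satisfiable formulas give satisfiable CSPs. For unsatisfiable formulas, no assignment satisfies more than a $\gamma$ fraction of the constraints.*

The construction in [9] has soundness $1-1/9600$. Soundness $\gamma$ follows by passing to the constraint–variable projection game and applying Rao's parallel repetition theorem [15], whose rate does not depend on the alphabet.

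Our geometric reduction will use two coordinates for each element of a hitting set instance, and $2^{O(k)}$ points when the solution has size $k$. To reach logarithmic dimension, the ground set must therefore have size $O(k)$.

**Lemma 6.** *For every integer $C\ge1$ and every $\delta>0$, there are a constant $c_0$ and a deterministic $O(2^{\delta\nu})$-time reduction that produces an integer $k$ and a family $\mathcal E$ of nonempty subsets of a set $U$, with*

$$\Omega(\nu)\le k\le\delta\nu+O(1),\qquad 3Ck\le|U|\le c_0k,\qquad 1\le|\mathcal E|\le2^k.$$

*If the formula is satisfiable, $\mathcal E$ has a hitting set of size $k$. Otherwise it has none of size at most $Ck$.*

*Proof.* Put $\lambda=4C$. Apply Theorem 5 with $\gamma=1/(9\lambda^2)$ and a small $\delta'$. Pad the alphabet with unusable labels so that $\log|\Sigma|=\delta'\nu+O(1)$. Let $\beta$ be the number of constraints, and set

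$$p=\lceil(\log|\Sigma|)/\beta\rceil,\qquad\alpha=2^{2\lambda(\beta+1)}.$$

*A code.* Assign each label a word in $[\alpha]^p$ so that distinct words agree in at most $p/(2\lambda)$ positions. Greedy selection succeeds, because each word excludes at most $2^p\alpha^{p-p/(2\lambda)}=\alpha^p2^{-\beta p}$ words.

View a word as a $p$-element subset of $[p]\times[\alpha]$. The union of any $2\lambda$ codewords has size at least

$$2\lambda p-\binom{2\lambda}{2}\frac{p}{2\lambda}>\lambda p.$$

So a set of size at most $\lambda p$ contains fewer than $2\lambda$ codewords.

*The instance.* Give each CSP variable $8\lambda^2$ *blocks* for every constraint in which it occurs. Each block is a separate copy of $[p]\times[\alpha]$, and there are $\kappa=16\lambda^2\beta$ blocks in all. Let $U$ be their union and let $k=\kappa p$.

Consider a constraint, blocks $B,B'$ belonging to its two variables, and subsets $R\subseteq B$, $R'\subseteq B'$ of size at most $\lambda p$. If no satisfying pair of labels has its codewords contained in $R$ and $R'$ respectively, put

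$$(B\setminus R)\cup(B'\setminus R')$$

into $\mathcal E$. These sets are nonempty since $\alpha>\lambda$, and $R=R'=\emptyset$ always contributes one.

A block has at most $(e\alpha/\lambda)^{\lambda p}\le\alpha^{\lambda p}$ subsets of size at most $\lambda p$. Hence

$$|\mathcal E|\le\kappa^2\,2^{4\lambda^2(\beta+1)p}\le2^{\kappa/2}\,2^{\kappa p/2}\le2^k.$$

Also $|U|=\alpha k$, where $3C\le\alpha=O(1)$, and $k=16\lambda^2\log|\Sigma|+O(1)$. The construction takes time polynomial in $2^k$. A sufficiently small $\delta'$ gives all the size and time bounds.

*Completeness.* Given a satisfying assignment, take in every block the codeword of its variable's label. These $k$ elements hit every member of $\mathcal E$.

*Soundness.* Let $H$ be a hitting set with $|H|\le Ck$. Call a block *large* if it contains more than $\lambda p$ elements of $H$, and *small* otherwise. At most $\kappa/4$ blocks are large. The variables with no small block therefore occur in at most $\beta/2$ constraints.

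For every other variable, fix a small block $B$ and list the labels whose codewords lie in $H\cap B$. Each list has fewer than $2\lambda$ entries. Every constraint between two such variables has a satisfying pair in their lists. Otherwise, $R=H\cap B$ and $R'=H\cap B'$ would define a member of $\mathcal E$ that $H$ misses.

Choosing labels at random from the lists now satisfies, in expectation, at least a fraction $\frac12(2\lambda)^{-2}>\gamma$ of the constraints. So the formula is satisfiable. $\square$

### 6.3 All efficient learners

**Theorem 7.** *Assume randomized ETH, and fix either pruning test. For every $\epsilon\in(0,\frac12)$ and $a\ge1$, there is a constant $c$ such that no bounded-error $O(n^a)$-time algorithm distinguishes the following cases on instances with $D\le c\log n$ and $m\le n^\epsilon$:*

- *(Yes) Some KD-tree with no empty leaves and at most $n^\epsilon$ nodes has cost at most $n^\epsilon$.*
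- *(No) Every KD-tree and every box hierarchy has cost at least $n^{1-\epsilon}$.*

*Proof.* Apply Lemma 6 with $C=\lceil4/\epsilon\rceil$ and a small $\delta$. Put $u=|U|$, $d=2u$ and $L=Ck$. We write points of $\mathbb R^{1+d}$ as $(\text{height};v)$, where $v$ has two coordinates for each element of $U$. Asymptotic statements are as $k\to\infty$, with $u=O(k)$.

**The instance.** For $S\in\mathcal E$, let $\sigma_S\in\{0,1\}^d$ indicate both coordinates of every element of $S$, and let $s=2|S|$. Choose $M$ and $r_S$ according to the test:

- For the cube test, $M=2$ and $r_S=3/2$.
- For the ball test, $M=d+2$, and $r_S$ is a positive rational with $O(\log d)$ bits satisfying $\rho_S<r_S^2<\rho_S+1$, where $\rho_S=1+s(M-1)^2+(d-s)$.

The queries are $q_S=(1;M\sigma_S)$, for $S\in\mathcal E$. The database has three parts:

- the anchors $(1+r_S;M\sigma_S)$;
- $2^L$ decoys $(0;y,-y)$, with $y\in\{\pm1\}^U$ independent and uniform;
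- *fillers* at height $-1-\max_S r_S$, whose remaining coordinates are the $2d$ vectors $\pm2e_j$ and $8^k$ independent uniform vectors of $\{\pm1\}^d$.

Repeated points are discarded. The fillers serve only to keep leaves nonempty.

**Geometry.** Let $Y=(-\infty,0]\times[-1,1]^d$, and let $Z_S$ be the cube or ball of radius $r_S$ about $q_S$. We need two facts.

**(i)** If $v\in\{\pm1\}^d$ equals $+1$ on the support of $\sigma_S$, then $(0;v)$ is interior to $Z_S$.

**(ii)** A point of $Y$ with a nonpositive coordinate in the support of $\sigma_S$ lies outside $Z_S$.

For the cube, all coordinate differences in (i) equal $1$, while some difference in (ii) is at least $2$. For the ball, the squared distance in (i) is $\rho_S$. In (ii) it is at least

$$1+(s-1)(M-1)^2+M^2\ge\rho_S+2M-1-d>\rho_S+1.$$

Next we check that the NN of $q_S$ is its own anchor, so that $Z(q_S)=Z_S$. Decoys are excluded by (ii), and fillers by their height. Under the cube test, the other anchors are farther because all anchors have the same height. Under the ball test, let $j\ge1$ be the Hamming distance between $\sigma_S$ and $\sigma_{S'}$. Then $\rho_S-\rho_{S'}\le j(M^2-2M)$. The squared distance from $q_S$ to the anchor of $S'$ is thus at least

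$$jM^2+\rho_{S'}\ge\rho_S+2Mj>r_S^2.$$

**The decoys are spread out.** Since $u\ge3L$, the decoys are distinct except with probability at most $2^{2L-u}=o(1)$. The probability that some $4u+1$ of the vectors $y$ all agree on some $L$ elements of $U$ is at most

$$\binom{2^L}{4u+1}\,2^u\,2^{-4uL}\le\frac{2^{L+u}}{(4u+1)!}=o(1).$$

Assume that neither event occurs. For large $k$ we then have $2^L\le n\le2^{L+1}$, and so $n^\epsilon\ge16^k$.

**Yes case.** Let $H$ be a hitting set of size $k$. Build a tree in three stages:

1. Split on height $\le0$, leaving the anchors in the upper leaf.
2. Cut the lower cell down to $Y$ with $2d$ splits. Each removes a leaf holding one filler.
3. Split at $0$, on every branch, in the $2k$ coordinates belonging to $H$.

The last stage creates $4^k$ leaves. All of them contain a filler, except with probability at most $4^k\exp(-2^k)=o(1)$.

A leaf containing a decoy lies on the nonpositive side of one coordinate of every element of $H$. Since $H$ hits every $S$, fact (ii) shows that no query reaches this leaf. The cost is therefore at most $2^k+2d+8^k$, and there are at most $2(1+2d+4^k)$ nodes. Both quantities are below $n^\epsilon$ for large $k$.

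**No case.** Call a set of decoys *heavy* if it has more than $4u$ members, and *light* otherwise. The elements on which a heavy set agrees number fewer than $L$, so they miss some $S\in\mathcal E$. The set's bounding box then spans $[-1,1]$ in every coordinate of $S$, and so contains a point as in (i). Hence

$$w(B)\ge1/m\quad\text{for every box }B\text{ containing a heavy set.}\tag{2}$$

Call a node heavy or light according to the decoys below it. In a box hierarchy, every decoy lies under a light child of a heavy node. The heavy nodes thus have at least $2^L/(4u)$ children in total. By (2), the cost is at least $2^L/(4um)$.

Now take any KD-tree and refine it. Let $t$ be the number of heavy nodes with no heavy child. Call a split *separating* if it has decoys on both sides. A separating split makes a new element of $U$ constant on the decoys of each side, so every path contains at most $u$ such splits. Every heavy node lies on the path to one of the $t$ lowest heavy nodes. So at most $ut$ heavy nodes have separating splits.

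Each decoy lies in a light child of one of these nodes, which gives $2^L\le ut\cdot8u$. The $t$ lowest heavy nodes have disjoint subtrees, and by (2) each contributes at least $1/m$ to the cost. For both kinds of structure, the cost is therefore at least

$$\frac{2^{L-k}}{8u^2}\ge2^{L+1-4k}\ge n^{1-\epsilon}$$

when $k$ is large.

**Parameters.** We have $m\le2^k\le n^\epsilon$ and $D=2u+1\le3c_0\log n$. Also $n=O(2^{C\delta\nu})$, and the points are generated in time polynomial in $n$. Choose $\delta$ to be a sufficiently small multiple of $\delta_0/(aC)$, and then set $c=3c_0$. An $O(n^a)$-time distinguisher would decide 3SAT with bounded error in time $O(2^{\delta_0\nu})$, contrary to the hypothesis. $\square$

The Yes tree needs no special search order. Ordinary depth-first search visits the anchors first, and from then on prunes with the true NN distance.

**Corollary 8.** *Assume randomized ETH, and let $g(n)=\omega(\log n)$ and $\epsilon\in(0,1)$. No polynomial-time learner can, on every instance with $D\le g(n)$, return with probability $2/3$ a KD-tree or box hierarchy of cost at most $n^{1-\epsilon}\,\mathrm{OPT}$. The same holds for expected cost when the learner draws samples from a query distribution.*

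*Proof.* Use Theorem 7 with $\epsilon/3$, supplying samples from the uniform distribution on $Q$. The cost of the output can be computed in polynomial time. In the Yes case it is at most $n^{1-2\epsilon/3}$ with probability $2/3$. In the No case it is always at least $n^{1-\epsilon/3}$. Finally, for every constant $c$, we have $c\log n\le g(n)$ for all large $n$. $\square$

## 7 Conclusion

The worst-case performance of the KD-tree learner of [1] can be improved greatly in low dimension. In superlogarithmic dimension, randomized ETH rules out any polynomial-time guarantee that improves on a linear scan by a fixed power of $n$. For learners that may output box hierarchies, the boundary lies at $D=\Theta(\log n)$.

Two questions remain. For learners that must output a KD-tree, we do not settle the range between $\log n/\log\log n$ and $o(\log n)$, where Theorem 1 gives ratio $n^{o(1)}$ only in time $mn^{O(\log\log n)}$. Our lower bounds also concern the cost of certifying an exact answer, so they do not determine the best tradeoff between size and miss rate.
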